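\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\RR}{\mathcal{R}}

\title{Well-posedness, Blow-up and Stability in Aggregate Power Control\\ of TCL Populations Governed by Fokker-Planck Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a pair of Fokker-Planck equations for thermostatically controlled loads (TCLs) on a bounded temperature interval, in closed loop with the input-output linearizing feedback of Zheng, Laparra, Zhu and Li. The initial data and the switching term may change sign, and the total mass in the ON state is assumed not to vanish. We prove that there is a unique maximal solution and that it can cease to exist in only one way: the ON distribution forms a Dirac mass at an end of the interval, with weight exactly equal to the total ON mass. This does occur, so the global existence theorem stated by those authors needs a further hypothesis. We give one that is explicit in the data and has an optimal constant. For nonnegative solutions we obtain the exact life span and, if switching stops before blow-up, the exact blow-up rate and profile. If the hypothesis holds with a uniform margin, the ON mass is bounded above and below, and the switching term and the derivative of the reference are bounded, we prove an exponential input-to-state estimate in the maximum norm.
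\end{abstract}

\section{Introduction}

The power drawn by a large population of thermostatically controlled loads (TCLs) can be steered by moving a common temperature set-point \cite{Callaway}. Since \cite{Malhame}, such populations have been modeled by two Fokker-Planck equations, for the ON and the OFF loads. Zheng, Laparra, Zhu and Li \cite{ZLZL} applied input-output linearization to a model of this kind with an in-domain switching term $\delta$. Their feedback contains the boundary values of the ON distribution, so the closed loop is nonlinear and nonlocal.

Theorem~1 of \cite{ZLZL} asserts global existence whenever the ON mass stays away from zero, with no sign condition on the initial data or on $\delta$. Uniqueness is proved there only among solutions with the same difference of boundary values. Stability is an $L^1$ bound, under a hypothesis equivalent to the integrability of $\delta$ over all time. Similar existence and conditional uniqueness statements for moving boundaries appear in \cite{ZZL}. The existence theorem of \cite{ZLZL} is not correct in the stated generality (Section~\ref{sec:ex}). Our aim is to determine what does happen under its hypotheses.

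The feedback prescribes the first moment of the ON distribution. The closest earlier work is therefore that of Dreyer, Huth, Mielke, Rehberg and Winkler \cite{DHMRW} on a moment-constrained Fokker-Planck equation on an interval. For nonnegative data and no source, they proved by entropy estimates that the solution exists as long as the prescribed mean stays inside the interval, and that it stabilizes if the mean tends to an interior value. Rates of convergence on the real line were obtained in \cite{ENS}. These arguments need positivity, which a prescribed switching term can destroy. We show that the criterion of \cite{DHMRW} is in fact false for sign-changing solutions.

Drifts given by boundary values also occur in models of cell polarization, where nonnegative solutions exhibit a critical mass \cite{CHMV,EMV}. The present feedback places the system exactly at the critical mass. Those models are known to be related to the supercooled Stefan problem, whose singularities are studied in \cite{HV,DNS,Munoz}. From that circle of ideas we borrow the use of the cumulative distribution in a moving frame, Brownian representations, and the principle that a singular front is faster than parabolic. Here there are two walls and a rough source, and the walls need not move monotonically.

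Assuming that the ON mass does not vanish, we prove:
\begin{itemize}
\item existence and unconditional uniqueness of a maximal solution, and exact mass quantization at every finite-time blow-up, for data and switching terms of either sign (Theorem~\ref{th:main});
\item explicit lower and upper bounds on the life span, the lower one with an optimal constant, and the exact life span of nonnegative solutions (Theorem~\ref{th:life}, Proposition~\ref{pr:sharp});
\item the exact blow-up rate and profile of nonnegative solutions when there is no switching near the blow-up time (Theorem~\ref{th:rate}); to our knowledge this is new also for the equation of \cite{DHMRW};
\item $L^1$ bounds that allow persistent switching (Proposition~\ref{pr:neg}) and, under uniform feasibility and boundedness assumptions, an exponential input-to-state estimate for both distributions in the maximum norm and for the control (Theorem~\ref{th:iss}).
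\end{itemize}

Section~\ref{sec:model} recalls the model and the feedback. Sections~\ref{sec:wp} and~\ref{sec:stab} treat well-posedness and stability. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. Two linear lemmas and Theorem~\ref{th:rate} are proved in the appendix.

\textbf{Notations:} Let $I=(\xl,\xu)$ and $L=\xu-\xl$. Integrals without limits and the norms $\|\cdot\|_p$ are over $I$. We write $z_\pm=\max\{\pm z,0\}$, $\mathsf D_x$ for the Dirac mass at $x$, $\Ent(p|q)=\int p\log(p/q)$, and $B$ for a standard Brownian motion. Suprema in time are essential suprema, and $\inf\emptyset=\infty$. The constant $C$ may change from line to line.

\section{Aggregate Model and Control Law}\label{sec:model}

\subsection{The controlled PDE model}
The ON and OFF distributions $w$ and $v$ satisfy
\begin{equation}\label{eq:model}
w_t=\big(\beta w_x-(\alpha_1(x)-u(t))w\big)_x+\delta,\qquad
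v_t=\big(\beta v_x-(\alpha_0(x)-u(t))v\big)_x-\delta
\end{equation}
in $I$, with initial data $w^0,v^0$. The two expressions in large parentheses vanish at $\xl$ and $\xu$. Here $\beta>0$, and the control $u$ is the velocity of the set-point. In the TCL model the drifts $\alpha_0,\alpha_1$ are affine and decreasing. The output and the error are
\[
y=\frac P\eta\int(ax+b)w\,dx,\qquad e=y-y_d,
\]
with constants $P,\eta>0$, $a\neq0$ and $b$.

\subsection{The feedback}
For a gain $k_0>0$, the feedback is
\begin{equation}\label{eq:fb}
u=\frac{\beta\big(w(\xl,t)-w(\xu,t)\big)+\int\alpha_1w\,dx-g}{\int w\,dx},\qquad g=\frac{\eta}{aP}(\dot y_d-k_0e).
\end{equation}
For a constant reference $y_d$ this is the control of \cite{ZLZL}.

A \emph{solution} on $[0,T)$ is a pair $w,v\in C(\overline I\times[0,T))\cap L^2_{\rm loc}([0,T);H^1(I))$ that takes the initial data and satisfies \eqref{eq:model}, \eqref{eq:fb} weakly, with test functions in $H^1(I)$. This includes the solutions considered in \cite{ZLZL}. The H\"older class used there would force $\delta$ to be continuous.

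Testing with $1$ and $x$ gives
\begin{gather}
\int w\,dx=m(t):=\int w^0dx+\int_0^t\!\!\int\delta\,dx\,dt',\qquad \frac{d}{dt}\int xw\,dx=g+\int x\delta\,dx,\label{eq:mom}\\
\dot e=-k_0e+\frac P\eta\int(ax+b)\delta\,dx.\label{eq:err}
\end{gather}
Thus $m$, $e$ and $g$ are explicit functions of the data, defined for all $t\ge0$. So are the mean temperature $c$ of the ON loads and its signed distance $d$ to the ends of $I$:
\begin{equation}\label{eq:cd}
c(t)=\frac{\eta\,(y_d(t)+e(t))}{aP\,m(t)}-\frac ba,\qquad d(t)=\min\{c(t)-\xl,\ \xu-c(t)\}.
\end{equation}
Conversely, suppose that these explicit $m$ and $g$ are inserted in the formula for $u$. Then \eqref{eq:mom} still holds, and it shows that $y-y_d$ equals the solution of \eqref{eq:err}. We may therefore regard $m$ and $g$ as given.

\section{Well-posedness of the Closed-loop System}\label{sec:wp}

We assume throughout that
\begin{equation}\label{eq:A}
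\begin{gathered}
\alpha_0,\alpha_1\in C^1(\overline I),\quad w^0,v^0\in C(\overline I),\quad y_d\in C^1([0,\infty)),\\
\delta\in L^\infty_{\rm loc}([0,\infty);L^1(I)),\qquad m(t)>0\ \text{ for all }t\geq 0 .
\end{gathered}
\end{equation}
The case $m<0$ reduces to this one by changing the signs of $w,v,\delta,y_d$. Hence \eqref{eq:A} covers all data admitted in \cite{ZLZL}.

\begin{theorem}\label{th:main}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(i)] The closed-loop system has a solution on a maximal interval $[0,\Tm)$, and every solution is a restriction of it.
\item[(ii)] If $T=\Tm<\infty$, there are $x_*\in\{\xl,\xu\}$ and $w^*\in L^1(I)$ with $\int w^*dx=0$ such that
\[
w(\cdot,t)\longrightarrow m(T)\,\mathsf D_{x_*}+w^*\qquad\text{as }t\uparrow T,
\]
weakly-$*$ as measures on $\overline I$. Moreover, $\limsup_{t\uparrow T}\sqrt{T-t}\,|u(t)|=\infty$.
\end{enumerate}
\end{theorem}

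Part (i) is a routine fixed point argument. Part (ii) meets two obstacles. First, a control of size $M$ can produce boundary values of size $mM/\beta$, which \eqref{eq:fb} turns back into a control of size $M$, so the problem is critical. Second, no entropy is available when $w$ changes sign, and a priori the set-point could oscillate wildly. The main observation is that the moment constraint forbids the set-point to reverse direction above the parabolic scale.

Theorems and propositions are stated in the original variables. In the lemmas and in all proofs we rescale so that $I=(0,1)$ and $\beta=1$, using $(x-\xl)/L$, $\beta t/L^2$, $Lw$ and $Lu/\beta$. We write $\alpha=\alpha_1$ and
\[
s(t)=\int_0^tu\,dt',\qquad W(x,t)=\int_0^xw\,dx',\qquad \ell=mc=\int xw\,dx .
\]
The feedback becomes
\begin{equation}\label{eq:u}
mu=\mathcal Bw-g,\qquad \mathcal Bz:=z(0)-z(1)+\int\alpha z\,dx .
\end{equation}
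The reflection $x\mapsto1-x$ preserves the form of the problem and changes the sign of $u$.

\subsection{The linear problem}
For an arbitrary continuous function $u$, consider
\begin{equation}\label{eq:lin}
z_t=\big(z_x+(u-\alpha)z+F\big)_x+f ,
\end{equation}
where the expression in large parentheses vanishes at $x=0,1$. Let $U(t,t_0)$ be the solution operator for $F=f=0$. We use three standard facts.

First, the Skorokhod map, which reflects a continuous path at the ends of $[0,1]$, is Lipschitz in the uniform norm with an absolute constant \cite{KLRS}.

Second, let $X^{t_0,x}$ solve $dX=(\alpha(X)-u)\,dt+\sqrt2\,dB$, reflected in $[0,1]$ and started from $x$ at time $t_0$. Then
\begin{equation}\label{eq:rep}
\int\varphi\,U(t,t_0)z\,dx=\int\E\varphi(X^{t_0,x}_t)\,z(x)\,dx .
\end{equation}
In particular $U$ preserves sign and mass and does not increase the $L^1$ norm.

Third, let $F=0$ and $\|f(t)\|_1\le\Delta$. Then $Z=\int_0^xz\,dx'$ vanishes at $x=0$ and solves $Z_t=Z_{xx}+(u-\alpha)Z_x+\int_0^xf\,dx'$. It is locally in $W^{2,1}_p$ for all $p<\infty$, so the It\^o-Krylov formula \cite[Sec.~2.10]{Krylov} gives
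\begin{equation}\label{eq:FK}
\big|Z(x,t)-\E Z(Y_\sigma,t-\sigma)\big|\le\Delta\,\E\sigma,\qquad
Y_\tau=x+\sqrt2B_\tau+s(t)-s(t-\tau)-\int_0^\tau\alpha(Y_{\tau'})\,d\tau' .
\end{equation}
Here $\sigma\le t$ is any stopping time not exceeding the exit time of $Y$ from $(0,1)$.

\begin{lemma}\label{le:lin}
\begin{enumerate}
\item[(i)] If $|u-\alpha|\le K$ on $[t_0,t]$ and $0<\tau=t-t_0\le1$, then solutions of \eqref{eq:lin} satisfy
\[
\|z(t)\|_\infty\le C\ee^{CK^2\tau}\Big(\min\{\|z(t_0)\|_\infty,\tau^{-1/2}\|z(t_0)\|_1\}+\sqrt\tau\sup_{[t_0,t]}(\|F\|_\infty+\|f\|_1)\Big).
\]
\item[(ii)] There is $\omega(t)=\min\{1,C_\omega\ee^{-\gamma_\omega t}\}$, with $C_\omega,\gamma_\omega>0$ independent of $u$, such that $\|U(t,t_0)z\|_1\le\omega(t-t_0)\|z\|_1$ whenever $\int z=0$. If $\alpha'\le0$, one may take $C_\omega=4/\pi$ and $\gamma_\omega=\pi^2$.
\item[(iii)] Let $\rho$ be a probability density solving \eqref{eq:lin} with $F=f=0$, and let $A=\int_0^x\alpha\,dx'$. Then for a.e.\ $t$
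\[
\frac d{dt}\int\rho(\log\rho-A)\,dx=-\mathcal D-u\frac d{dt}\int x\rho\,dx,\qquad \mathcal D:=\int\frac{(\rho_x+(u-\alpha)\rho)^2}{\rho}\,dx .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:bd}
Let $z$ solve \eqref{eq:lin} with $F=0$ and $\|f\|_1\le\Delta$. Let $K>0$, $\theta\ge0$ and $0<r\le1$. If $u-\alpha\le K$ and $Z\le\theta$ on $[0,r]\times[t-r^2,t]$, then
\[
z(0,t)\le(\theta+\Delta r^2)(K+3/r).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{ap:lin}. Lemma~\ref{le:bd} also applies to $-z$, and at $x=1$ with $\alpha-u$ and $\int_{1-x}^1z\,dx'$ in place of $u-\alpha$ and $Z$. Since the problem is critical, it matters that no numerical factor multiplies $\theta K$.

\subsection{Proof of Theorem~\ref{th:main}}
Let $\Phi_{t_0,t}(x)$ be the value at time $t$ of the reflection in $[0,1]$ of the path $x-s(\cdot)+s(t_0)$.

\begin{lemma}\label{le:rev}
Let $w$ be a closed-loop solution on $[0,T)$, $T<\infty$. There are $C,C_0>0$ and $T'<T$ such that the following hold for times in $[T',T)$.
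\begin{enumerate}
\item[(i)] If $|\varphi|,|\varphi'|\le1$ and $t_0\le t$, then
\[
\Big|\int\varphi\,w(x,t)\,dx-\int\varphi(\Phi_{t_0,t}(x))\,w(x,t_0)\,dx\Big|\le C\sqrt{t-t_0}.
\]
\item[(ii)] If $t_0\le t_1\le t_2$, then
\[
\min\{s(t_0),s(t_2)\}-C_0\sqrt{t_2-t_0}\le s(t_1)\le\max\{s(t_0),s(t_2)\}+C_0\sqrt{t_2-t_0}.
\]
\item[(iii)] If $r>0$ and $x+s(t)-s(t')\in[r,1-r]$ for all $t'\in[t-r^2,t]$, then $|w(x,t)|\le C/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,T)$ the norms $\|\delta\|_1$ and $\|w\|_1$ are bounded, $m$ is bounded below by a positive constant, and $\ell$ is Lipschitz by \eqref{eq:mom}.

(i) The Lipschitz property of the Skorokhod map gives $\E|X_t^{t_0,x}-\Phi_{t_0,t}(x)|\le C\sqrt{t-t_0}$. Now use \eqref{eq:rep}. The source contributes $O(t-t_0)$.

(ii) By symmetry it suffices to prove the upper bound, with $t_1$ a maximum point of $s$ on $[t_0,t_2]$. Suppose that $h=\min\{1,\,s(t_1)-\max\{s(t_0),s(t_2)\}\}$ is positive. Shrink the interval so that $s\ge s(t_1)-h$ on it, with equality at both ends. Then $0\le s-s(t_0)\le h\le1$, only the wall at $0$ acts, and
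\[
\Phi_{t_0,t_1}(x)=\max\{x,h\}-h,\qquad\Phi_{t_0,t_2}(x)=\max\{x,h\}.
\]
By (i) with $\varphi(x)=x$,
\[
h\,m(t_0)\le|\ell(t_2)-\ell(t_1)|+C\sqrt{t_2-t_0}.
\]
Hence $h\le C_0\sqrt{t_2-t_0}$. This proves the claim once $C_0\sqrt{T-T'}<1$.

(iii) The function $V(\xi,t')=W(\xi-s(t'),t')$ is defined for $|\xi-x-s(t)|<r$ and $t-r^2\le t'\le t$. It is bounded by $\sup\|w\|_1$ and solves $V_{t'}=V_{\xi\xi}-\alpha V_\xi+D$ with $|D|\le\|\delta\|_1$. The control does not enter these bounds. The interior $W^{2,1}_p$ estimate with $p>3$ and the Sobolev embedding \cite{LSU}, rescaled to size $r$, give $|V_\xi(x+s(t),t)|\le C/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{Step 1: local theory.} Let $S(t)$ be the Neumann heat semigroup, and let $\partial_xF$ denote the functional $\varphi\mapsto-\int F\varphi'$. For $0<t\le1$, the method of images gives
\begin{equation}\label{eq:heat}
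\|S(t)f\|_\infty\le\min\{\|f\|_\infty,Ct^{-1/2}\|f\|_1\},\qquad\|S(t)\partial_xF\|_\infty\le Ct^{-1/2}\|F\|_\infty .
\end{equation}
The heat equation with right-hand side in $L^2_t(H^1)^*$ has a unique weak solution. Hence a continuous $w$ solves its equation if and only if
\begin{equation}\label{eq:duh}
w(t)=S(t)w^0+\int_0^tS(t-t')\big[\partial_x((u-\alpha)w)+\delta\big](t')\,dt' .
\end{equation}
The functional $\mathcal B$ is bounded on $C(\overline I)$. So, by \eqref{eq:u}, the map $w\mapsto(u-\alpha)w$ is Lipschitz on bounded subsets of $C(\overline I)$. By \eqref{eq:heat}, the right side of \eqref{eq:duh} is a contraction on any sufficiently large ball of $C([0,\tau];C(\overline I))$, for $\tau$ small in terms of the radius and of bounds on $1/m$, $g$ and $\|\delta\|_1$. This gives existence, uniqueness, and continuation as long as $\|w\|_\infty$ is bounded. The equation for $v$ is then linear. This proves (i).

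From now on $T=\Tm<\infty$. By Lemma~\ref{le:lin}(i), $u$ is unbounded on $[0,T)$.

\textbf{Step 2: existence of the limit.} By Lemma~\ref{le:rev}(ii), $s$ cannot oscillate between two distinct levels as $t\uparrow T$. So it has a limit $s(T)\in[-\infty,\infty]$.

Suppose $s(T)=+\infty$. Fix $t_0$, and let $t$ be so close to $T$ that $s(t)>s(t_0)+1$. Every reflected path visits $0$ during $[t_0,t]$. Considering the last visit and using Lemma~\ref{le:rev}(ii),
\[
\Phi_{t_0,t}(x)\le\max_{[t_0,t]}s-s(t)\le C_0\sqrt{T-t_0}.
\]
Let $t\uparrow T$ and then $t_0\uparrow T$ in Lemma~\ref{le:rev}(i). We obtain $w(t)\to m(T)\mathsf D_0$. Also $\sqrt{T-t}\,|u|$ is unbounded, because $u$ is not integrable. The case $s(T)=-\infty$ is symmetric.

It remains to treat finite $s(T)$. Then $\Phi_{t_0,t}(x)\to x$ uniformly as $t_0,t\uparrow T$. By Lemma~\ref{le:rev}(i) and the $L^1$ bound, $w(t)$ converges weakly-$*$ to a finite signed measure $\mu$ of total mass $m(T)$. By Lemma~\ref{le:rev}(iii), $w$ is locally bounded in $(0,1)$, uniformly up to time $T$. So $\mu$ has an integrable density $w^*$ in $(0,1)$. We must compute its atoms at $0$ and $1$.

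\textbf{Step 3: $|s(T)-s(t)|/\sqrt{T-t}$ is unbounded.} Suppose it is bounded. Then the process in \eqref{eq:FK} satisfies, for $\tau\le1$,
\[
Y_\tau\le x+C\sqrt{T-t}+\big(\sqrt2B_\tau+C\sqrt\tau\big).
\]
By the law of the iterated logarithm, the last bracket is almost surely negative at arbitrarily small times. Fix a small $\tau_0>0$. As $(x,t)\to(0,T)$, the probability that $Y$ leaves $(0,1)$ through $0$ before time $\tau_0$ therefore tends to $1$. Since $W$ is bounded and vanishes at $x=0$, \eqref{eq:FK} gives $\limsup|W(x,t)|\le\Delta\tau_0$, where $\Delta=\sup_{[0,T]}\|\delta\|_1$. Thus $W\to0$ as $(x,t)\to(0,T)$. By symmetry, $m-W\to0$ as $(x,t)\to(1,T)$.

Consequently there is a fixed $r>0$ such that, for $t$ near $T$, Lemma~\ref{le:bd} applies to $\pm w$ at both ends with $\theta+\Delta r^2\le\frac14\min_{[0,T]}m$. Take times $t\uparrow T$ with $|u(t)|=M=\max_{[0,t]}|u|\to\infty$. By \eqref{eq:u},
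\[
M\le\tfrac12\big(M+\|\alpha\|_\infty+3/r\big)+C,
\]
a contradiction. This proves the claim, and with it the last assertion of the theorem.

\textbf{Step 4: the atoms.} By Step 3 and symmetry, there are $t_n\uparrow T$ such that
\[
h_n:=s(T)-s(t_n)>0,\qquad\varepsilon_n:=C_0\sqrt{T-t_n}=o(h_n).
\]
Note that $h_n\to0$ and that Lemma~\ref{le:rev}(ii) extends to $t_2=T$.

For large $n$, the function $s$ stays within $\varepsilon_n$ of its running maximum on $[t_n,T]$. Indeed, suppose $t_n\le t'<t\le T$ and $s(t')-s(t)>\varepsilon_n$. Lemma~\ref{le:rev}(ii), for the triples $(t_n,t',t)$ and $(t',t,T)$, gives $s(t')\le s(t_n)+\varepsilon_n$ and $s(t)\ge s(T)-\varepsilon_n$. Then $h_n<\varepsilon_n$, which is false.

The reflection of a nonincreasing path is its positive part. Hence $\Phi_{t_n,t}(x)=(x-s(t)+s(t_n))_++O(\varepsilon_n)$. If $t\in[t_n,T]$ and $s(t)-s(t_n)=\lambda h_n$ with $0\le\lambda\le1$, Lemma~\ref{le:rev}(i) gives
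\begin{equation}\label{eq:push}
\int\varphi\,w(x,t)\,dx=\int\varphi\big((x-\lambda h_n)_+\big)w(x,t_n)\,dx+o(h_n),
\end{equation}
uniformly for $|\varphi|,|\varphi'|\le1$. For $t=T$ the left side means $\int\varphi\,d\mu$. By continuity, every $\lambda\in[0,1]$ occurs. Put $W_n(\xi)=W(h_n\xi,t_n)$ and note that
\[
\int\min\{x,\lambda h_n\}\,w(x,t_n)\,dx=h_n\int_0^\lambda\big(m(t_n)-W_n\big)\,d\xi\qquad(0\le\lambda\le 1/h_n).
\]

We use \eqref{eq:push} three times. Fix $0<\lambda'\le\frac12$. First take $\varphi(x)=x$. Since $\ell(t)-\ell(t_n)=o(h_n)$, we get $\int_0^\lambda W_n\,d\xi\to\lambda m(T)$ for all $\lambda\in[0,1]$. Hence
\begin{equation}\label{eq:left}
\int_{1-\lambda'}^1W_n\,d\xi\to\lambda'm(T).
\end{equation}
Next take $t=T$ and $\varphi(x)=\min\{x,\lambda'h_n\}$. Then $h_n^{-1}\int\varphi\,d\mu\to\lambda'\big(m(T)-\mu(\{0\})\big)$, while $\varphi((x-h_n)_+)=\min\{x,(1+\lambda')h_n\}-\min\{x,h_n\}$. Hence
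\begin{equation}\label{eq:right}
\int_1^{1+\lambda'}W_n\,d\xi\to\lambda'\mu(\{0\}).
\end{equation}
Finally take $t=T$ and $\varphi(x)=(x-1+h_n)_+$. The integral on the right of \eqref{eq:push} vanishes, so $\mu(\{1\})=0$.

We claim that the $W_n$ are uniformly Lipschitz on $[\frac12,\frac32]$. Let $r=h_n\min\{\frac14,\frac1{8C_0}\}$ and $t'\in[t_n-r^2,t_n]$. For large $n$ we have $C_0\sqrt{T-t'}\le h_n/4$. Lemma~\ref{le:rev}(ii) for $(t',t_n,T)$ then gives $s(t')\le s(t_n)+h_n/4$. For $\xi\in[\frac12,\frac32]$, the number $h_n\xi+s(t_n)-s(t')$ is thus at least $r$, and it tends to $0$ uniformly. Lemma~\ref{le:rev}(iii) gives $|W_n'(\xi)|=h_n|w(h_n\xi,t_n)|\le C$, as claimed.

Comparing \eqref{eq:left} with \eqref{eq:right}, we find $|m(T)-\mu(\{0\})|\le C\lambda'$. As $\lambda'$ is arbitrary, $\mu(\{0\})=m(T)$, and therefore $\int w^*=0$.
\end{proof}

\subsection{The life span and the blow-up profile}
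Fix a function $\omega$ for which Lemma~\ref{le:lin}(ii) holds with both drifts, expressed in the original time. For nonincreasing drifts, as in the TCL model, one may take
\[
\omega(t)=\min\Big\{1,\ \frac4\pi\,\ee^{-\pi^2\beta t/L^2}\Big\}.
\]
Let $m_{\rm off}(t)=\int(w^0+v^0)\,dx-m(t)$ be the OFF mass, and set
\[
N(t)=\omega(t)\|w^0_-\|_1+\int_0^t\omega(t-t')\|\delta_-(t')\|_1\,dt' .
\]

\begin{proposition}\label{pr:neg}
Assume \eqref{eq:A}. For $t<\Tm$ we have $\|w_-(t)\|_1\le N(t)$, and
\[
\|w(t)\|_1\le m(t)+2N(t),\qquad
\|v(t)\|_1\le|m_{\rm off}(t)|+2\omega(t)\|v^0\|_1+2\int_0^t\omega(t-t')\|\delta(t')\|_1dt' .
\]
\end{proposition}

\begin{proof}
Let $\lambda=\|\delta_-\|_1/m$. Let $p$ solve \eqref{eq:lin} with $F=0$, $f=\delta_+-\lambda p$ and $p(0)=m(0)w^0_+/\|w^0_+\|_1$. Then $p\ge0$. Also $\int p=m$, since both sides solve the same linear ODE. The difference $z=w-p$ has zero mean, satisfies $\|z(0)\|_1\le2\|w^0_-\|_1$, and has the source $\lambda p-\delta_-$. This source has zero mean and norm at most $2\|\delta_-\|_1$. Lemma~\ref{le:lin}(ii) gives
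\[
\|w_-\|_1\le\|z_-\|_1=\tfrac12\|z\|_1\le N .
\]
The bound on $\|w\|_1$ follows. For $v$, let $\rho$ be a probability density solving the homogeneous equation with drift $\alpha_0-u$. Apply Lemma~\ref{le:lin}(ii) to $v-m_{\rm off}\rho$, whose initial value and source have zero mean and norms at most $2\|v^0\|_1$ and $2\|\delta\|_1$.
\end{proof}

\begin{theorem}\label{th:life}
Assume \eqref{eq:A}. Then
\begin{equation}\label{eq:life}
\inf\{t:\ m(t)d(t)\le LN(t)\}\ \le\ \Tm\ \le\ \inf\{t:\ m(t)d(t)\le-LN(t)\}.
\end{equation}
In particular, the solution is global if $md>LN$ on $[0,\infty)$. If $w\ge0$ on $[0,\Tm)$, then $\Tm=\inf\{t:\ d(t)\le0\}$, and $w^*=0$ when this time is finite.
\end{theorem}

\begin{proof}
For $t<\Tm$ we have $w_+\not\equiv0$. So both $\int xw$ and $\int(1-x)w$ exceed $-\|w_-\|_1$, that is, $md>-\|w_-\|_1$. If $T=\Tm<\infty$, Theorem~\ref{th:main} and $\int w^*=0$ give
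\[
m(T)d(T)\le\Big|\int(x-x_*)w^*dx\Big|\le\|w^*_-\|_1\le\liminf_{t\uparrow T}\|w_-(t)\|_1 .
\]
All assertions follow from these two inequalities and Proposition~\ref{pr:neg}.
\end{proof}

For $w^0\ge0$ and $\delta=0$, this recovers the criterion of \cite{DHMRW} for $C^1$ drifts.

\begin{remark}
Positivity is automatic if switching is given by rates. Let $\delta=\lambda_0v-\lambda_1w$ with bounded measurable $\lambda_j(x,t)\ge0$, and let $w^0,v^0\ge0$, $w^0\not\equiv0$. The contraction argument of Step 1 applies to the pair $(w,v)$. The system is cooperative, so $w,v\ge0$. Hence $\|\delta\|_1$ is bounded and $\dot m\ge-(\sup\lambda_1)m$. If the life span is finite, extend the resulting $\delta$ by zero and apply Theorem~\ref{th:life}. It follows that this closed loop also exists exactly until the mean ON temperature reaches an end of $I$.
\end{remark}

\begin{theorem}\label{th:rate}
Assume \eqref{eq:A} and $T=\Tm<\infty$. Suppose that $w(\cdot,t_0)\ge0$ and $\delta=0$ on $I\times(t_0,T)$ for some $t_0<T$. Let $\nu=1$ if $x_*=\xl$, and $\nu=-1$ if $x_*=\xu$. Then, as $t\uparrow T$, we have $d(t)\to0$ and
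\[
d(t)\,u(t)\to\nu\beta,\qquad
\sup_{0\le\xi\le L/d(t)}\Big|\frac{d(t)}{m(t)}\,w\big(x_*+\nu\,d(t)\xi,\,t\big)-\ee^{-\xi}\Big|\to0 .
\]
\end{theorem}

The proof is in Appendix~\ref{ap:rate}. It does not require $d$ to vanish monotonically or transversally.

\section{Stability Analysis}\label{sec:stab}

Proposition~\ref{pr:neg} bounds $w$ and $v$ in $L^1$ whenever $m$ and $\|\delta(t)\|_1$ are bounded. This removes the integrability of $\delta$ in time required in \cite[Theorem~4]{ZLZL}. However, such bounds also hold for solutions that blow up, so we now turn to the maximum norm.

Let $\Pi_j[q]$ be the probability density on $I$ proportional to $\exp\big(\beta^{-1}(\int_{\xl}^x\alpha_j\,dx'-qx)\big)$. The mean of $\Pi_1[q]$ is a smooth function of $q$ with negative derivative, and it maps $\mathbb R$ onto $I$. Let $Q$ be its inverse. When $d(t)>0$, define the instantaneous equilibrium and the distance to it by
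\[
\bar u=Q(c),\quad\bar w=m\,\Pi_1[\bar u],\quad\bar v=m_{\rm off}\,\Pi_0[\bar u],\qquad
E=\|w-\bar w\|_\infty+\|v-\bar v\|_\infty+|e| .
\]

\begin{theorem}\label{th:iss}
Assume \eqref{eq:A}, that $0<m_0\le m\le m_1$, and that $\|\delta(t)\|_1$ and $\dot y_d$ are bounded on $[0,\infty)$. Suppose that for some $\kappa>0$
\begin{equation}\label{eq:margin}
m(t)d(t)-L\|w_-(t)\|_1\ge\kappa\qquad\text{for all }t<\Tm .
\end{equation}
This holds in particular if the data satisfy $md-LN\ge\kappa$ on $[0,\infty)$. Then $\Tm=\infty$, the functions $u,w,v$ are bounded, and for $t>0$
\begin{equation}\label{eq:iss}
E(t)+|u(t)-\bar u(t)|\le C\Big(\ee^{-\gamma t}E(0)+\sup_{0\le t'\le t}\ee^{-\gamma(t-t')}\big(\|\delta(t')\|_1+|\dot y_d(t')|\big)\Big).
\end{equation}
The constants $C,\gamma>0$ depend only on the system parameters, on $\kappa,m_0,m_1$, and on upper bounds for $\|w^0\|_\infty$, $\|v^0\|_\infty$, $|e(0)|$, $\|\delta\|_1$ and $|\dot y_d|$.

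Conversely, under the assumptions of the first sentence, a global solution with $w\ge0$ and bounded $u$ satisfies \eqref{eq:margin} for some $\kappa>0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the control is bounded.} By \eqref{eq:margin}, $\|w_-\|_1\le m/2$, so $\|w\|_1\le2m_1$. By \eqref{eq:err}, $g$ is bounded. Let $t$ be a time with $|u(t)|=M=\max_{[0,t]}|u|$. By symmetry assume $u(t)=M$. Put
\[
R=6m_1/\kappa,\qquad r=R/M,\qquad t_0=t-r^2 .
\]
Below, $o(1)$ refers to $M\to\infty$ and is uniform in $t$. For large $M$ we have $t_0>0$, because the local theory bounds $u$ on an initial time interval.

On $[t_0,t]$ write $w=z^+-z^-$, where $z^\pm\ge0$ solve \eqref{eq:lin} with $F=0$, $f=\delta_\pm$ and $z^\pm(t_0)=w_\pm(t_0)$. On this interval $\E|X^{t_0,x}-x|\le C(r+Mr^2)=o(1)$. By \eqref{eq:rep}, the masses and first moments of $z^\pm$ change by $o(1)$. Therefore, throughout $[t_0,t]$,
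\begin{align*}
\int_0^rz^+dx&\le\frac1{1-r}\int(1-x)z^+dx\le\int(1-x)\,w_+(t_0)\,dx+o(1),\\
\int_{1-r}^1z^-dx&\le\frac1{1-r}\int xz^-dx\le\int x\,w_-(t_0)\,dx+o(1).
\end{align*}
The two right-hand sides add up to $(m-\ell+\|w_-\|_1)(t_0)+o(1)\le m(t)-\kappa+o(1)$. By \eqref{eq:u} and Lemma~\ref{le:bd},
\[
m(t)M\le z^+(0,t)+z^-(1,t)+C\le\big(m(t)-\kappa+o(1)\big)(1+3/R)M\le\big(m(t)-\kappa/2+o(1)\big)M .
\]
So $M$ is bounded and $\Tm=\infty$. Lemma~\ref{le:lin}(i) and Proposition~\ref{pr:neg} now bound $w$ and $v$.

\textbf{Step 2: a linear estimate.} Let $\RR(t)$ be the bracket on the right of \eqref{eq:iss}, with $\gamma$ smaller than $k_0$ and $\gamma_\omega$. Then $\RR(t')\le\ee^{\gamma(t-t')}\RR(t)$ for $t'\le t$. By \eqref{eq:err}, $|e|+|g|\le C\RR$. Since $d\ge\kappa/m_1$, \eqref{eq:mom} also gives $\|\bar w_t\|_1+\|\bar v_t\|_1\le C\RR$. We shall use the following fact, for either drift.

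\smallskip
$(*)$ If $z$ has zero mean and solves \eqref{eq:lin} with $\|z(0)\|_\infty\le E(0)$ and $\|F\|_\infty+\|f\|_1\le C\RR$, then $\|z\|_\infty\le C\RR$.
\smallskip

To prove it, cut $[0,t]$ at the integers. By Lemma~\ref{le:lin}(i), the forcing on a piece ending at $t'$ produces, from zero data, a function of zero mean and size at most $C\RR(t')$. Propagate these functions and $z(0)$ to time $t$ by Lemma~\ref{le:lin}(ii), and sum. This gives $\|z(t)\|_1\le C\RR(t)$. Lemma~\ref{le:lin}(i) on $[(t-1)_+,t]$ then gives $(*)$.

\textbf{Step 3: reduction to a positive density.} Let $\rho(t)=U(t,0)\Pi_1[\bar u(0)]$, and let $\tilde c$ be its mean. Since $\rho$ is a bounded probability density, $\tilde c$ stays in a compact subset of $(0,1)$. The function $\zeta=w-m\rho$ has zero mean and the source $\delta-\dot m\rho$. So $\|\zeta\|_\infty\le C\RR$ by $(*)$. We have $\dot{\tilde c}=\mathcal B\rho-u$, hence $m\dot{\tilde c}=g-\mathcal B\zeta$ by \eqref{eq:u}. Thus
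\[
|\tilde c-c|+|\dot{\tilde c}|\le C\RR .
\]

We can now apply to $\rho$ the entropy comparison of \cite{ENS}. Let $\tilde u=Q(\tilde c)$ and $H=\Ent(\rho|\Pi_1[\tilde u])$, so that $H(0)=0$. With $\Psi(q)=\log\int\ee^{A-qx}dx$ we have $H=\int\rho(\log\rho-A)+\tilde u\tilde c+\Psi(\tilde u)$ and $\Psi'(\tilde u)=-\tilde c$. Lemma~\ref{le:lin}(iii) gives
\[
\dot H=-\mathcal D+(\tilde u-u)\dot{\tilde c}.
\]
Densities on an interval that are bounded above and below satisfy a logarithmic Sobolev inequality with a uniform constant, by the Holley-Stroock lemma \cite[Ch.~5]{BGL}. As $u$ is bounded, there is $\lambda>0$ with
\[
\mathcal D\ge\lambda\Ent(\rho|\Pi_1[u])=\lambda H+\lambda\Ent(\Pi_1[\tilde u]\,|\,\Pi_1[u])\ge\lambda H+C^{-1}|u-\tilde u|^2 .
\]
The equality holds because $\rho$ and $\Pi_1[\tilde u]$ have the same mean. The last inequality holds because $\Psi''>0$. Hence $\dot H\le-\lambda H+C\RR^2$. Taking also $\gamma<\lambda/2$, we get $H\le C\RR^2$. By Pinsker's inequality and the bounds on $\zeta$ and $\tilde c-c$,
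\[
\|w-\bar w\|_1\le C\RR .
\]

\textbf{Step 4: the maximum norm.} The function $z=w-\bar w$ solves \eqref{eq:lin} with $F=(u-\bar u)\bar w$ and $f=\delta-\bar w_t$. Since $\mathcal B\Pi_1[q]=q$, we have $m(u-\bar u)=\mathcal Bz-g$. So $\|F\|_\infty\le C(\|z\|_\infty+\RR)$. Duhamel's formula on $[(t-1)_+,t]$, \eqref{eq:heat} and the singular Gronwall inequality \cite[Sec.~7.1]{Henry} upgrade the $L^1$ bound to $\|z\|_\infty\le C\RR$. Then $|u-\bar u|\le C\RR$. Finally, apply $(*)$ to $v-\bar v$, with $F=(u-\bar u)\bar v$ and $f=-\delta-\bar v_t$. This proves \eqref{eq:iss}.

For the converse, Lemma~\ref{le:lin}(i) bounds $\|w\|_\infty$, and a nonnegative $w$ satisfies $d\ge m/(2\|w\|_\infty)$.
\end{proof}

\begin{remark}
For nonincreasing drifts and $w^0\ge0$, condition \eqref{eq:margin} holds as soon as
\[
\inf_{t\ge0}m(t)d(t)>\frac{4L^3}{\pi^3\beta}\,\sup_{t\ge0}\|\delta_-(t)\|_1 .
\]
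The switching term need not decay in time.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Set-point regulation without switching}
Let $\delta=0$, let $y_d$ be constant, and let $w^0\ge0$, $w^0\not\equiv0$. Then
\[
c(t)=c_d+(c(0)-c_d)\ee^{-k_0t},\qquad c_d=\frac{\eta y_d}{aPm}-\frac ba .
\]
Theorems~\ref{th:life}--\ref{th:iss} give three cases. If $c_d\in I$, the solution is global and converges exponentially. If $c_d$ is an end of $I$, the solution is global but the control is unbounded. If $c_d\notin\overline I$ and $x_*$ is the end nearest to $c_d$, then
\[
\Tm=\frac1{k_0}\log\frac{c(0)-c_d}{x_*-c_d},\qquad
|u(t)|\sim\frac{\beta}{k_0|c_d-x_*|\,(\Tm-t)}\quad\text{as }t\uparrow\Tm .
\]
In the last case the set-point diverges logarithmically, and a higher gain shortens the life span.

With $w^0,v^0\in C_c^\infty(I)$, the last case satisfies all hypotheses of \cite[Theorem~1]{ZLZL} and contradicts its conclusion. The proof given there has a gap in Step~4 of the proof of its Lemma~1, where a uniform pointwise bound on the iterates is inferred from their continuity and a uniform $L^1$ bound.

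\subsection{Blow-up with zero regulation error}
For sign-changing data, blow-up can occur although the mean temperature never moves.

\begin{proposition}\label{pr:sharp}
Let $m>0$, $c\in I$ and $\chi>1$, and let $d$ be the distance from $c$ to the ends of $I$. For every small $h>0$ there is $w^0\in C_c^\infty(I)$ with mass $m$, mean $c$ and $L\|w^0_-\|_1\le\chi md$, such that the solution with $\delta=0$ and $y_d\equiv y(0)$ has $\Tm\le h$. Consequently, the factor $L$ in the lower bound of \eqref{eq:life} cannot be replaced by a smaller one.
\end{proposition}

\begin{proof}
We may assume $m=1$ and $c\le\frac12$. Let $\varepsilon=(\chi-1)c/2$ and
\[
w^0=(1+\varepsilon)p_0+(\chi c-\varepsilon)p_1-\chi c\,p_2 .
\]
Here the $p_i$ are smooth probability densities, $p_0$ is supported in $(0,h)$, and $p_1,p_2$ are supported in $[r,1-r]$. Since $\chi c-\varepsilon>c$, there is $r\in(0,\frac14)$, independent of $h$, for which $p_1,p_2$ can be chosen so that $w^0$ has mean $c$. Clearly $\|w^0_-\|_1\le\chi c$. Constants below do not depend on $h$.

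Suppose $\Tm>h$. Let $t_1\le h$ be maximal with $|s|\le r/2$ on $[0,t_1]$. The event $\{\max_{[0,h]}|B|\le r/8\}$ has probability $1-O(h)$. On this event and up to time $t_1$, the diffusion $X^{0,x}$ meets no wall if $x\in[r,1-r]$, and does not meet $1$ if $x<h$. Put $\bar X(t)=\int\E X_t^{0,x}p_0\,dx\ge0$. For $t\le t_1$ we obtain
\[
\E X^{0,x}_t=x-s(t)+O(h)\quad(r\le x\le1-r),\qquad\bar X(t)\ge-s(t)-Ch .
\]
Since $e\equiv0$, the first moment is constant. By \eqref{eq:rep}, this means
\[
(1+\varepsilon)\bar X(t)+\varepsilon s(t)=O(h).
\]
Combining the last two relations gives $\bar X(t)\le Ch$, and then $|s(t)|\le Ch$. So $t_1=h$ for small $h$. But then, on the same event, $X_h^{0,x}\ge(\sqrt2B_h-Ch)_+$ for $x<h$. Hence $\bar X(h)\ge\sqrt{h/\pi}-Ch$, a contradiction for small $h$.

For the last assertion, let $0<L'<L$ and choose $\chi<L/L'$. Then $md>L'N(t)$ for all $t$, yet $\Tm<\infty$.
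\end{proof}

In these examples $c(\Tm)\in I$, so the remainder $w^*$ of Theorem~\ref{th:main} is not zero.

\section{Conclusion}\label{sec:con}
As long as the ON mass does not vanish, the closed loop of \cite{ZLZL} has a unique solution. Its only finite-time singularity is a boundary Dirac mass of weight equal to the ON mass. Global existence is guaranteed by the explicit inequality $md>LN$. A uniform margin in this inequality, with the boundedness assumptions of Theorem~\ref{th:iss}, gives stability in the maximum norm.

For sign-changing solutions we have bounded the life span but not computed it. The exact blow-up rate is not determined here when the solution changes sign or when switching persists up to the blow-up time.

\section{Appendix}

\subsection{Proofs of Lemmas~\ref{le:lin} and~\ref{le:bd}}\label{ap:lin}

\begin{proof}[Proof of Lemma~\ref{le:lin}]
(i) This follows from Duhamel's formula, \eqref{eq:heat} and the singular Gronwall inequality \cite[Sec.~7.1]{Henry}.

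(ii) We use reflection coupling \cite{LR,CW}. Start $X$ and $X'$ at time $t_0$ from $x>x'$. Drive them by $B$ and $-B$ until they meet, and let them coincide afterwards. By \eqref{eq:rep}, it suffices to bound the probability that they have not met, uniformly in $x,x'$. Before they meet, the walls can only decrease $G=X-X'\in(0,1]$, and $u$ cancels:
\[
dG\le(\alpha(X)-\alpha(X'))\,dt+2\sqrt2\,dB .
\]
The probability of not meeting within unit time is thus at most $\mathbb P(1+2\|\alpha\|_\infty+2\sqrt2B_1>0)<1$. Iteration gives $\omega$.

If $\alpha'\le0$, let $p$ solve $p_t=4p_{\xi\xi}$ on $(0,2)$, with zero boundary values and initial value $1$. It is nondecreasing in $\xi$ on $[0,1]$. So $p(G_{t'},t-t')$, stopped at the meeting time, is a supermartingale. The probability of not meeting by time $t$ is therefore at most $p(1,t-t_0)$. The Fourier series of $p(1,\tau)$ alternates with decreasing terms, so $p(1,\tau)\le\frac4\pi\ee^{-\pi^2\tau}$.

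(iii) After the initial time $\rho$ is continuous, and it is positive on $[0,1]$ by Harnack's inequality after even reflection. So $\log\rho-A$ is an admissible test function. With $j=\rho_x+(u-\alpha)\rho$, the derivative in question equals $-\int(j/\rho-u)j\,dx$. It remains to note that $\int j\,dx=-\frac d{dt}\int x\rho\,dx$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:bd}]
Let $0<x<r$. In \eqref{eq:FK}, let $\sigma$ be the minimum of $r^2$ and the exit time of $Y$ from $(0,r)$. Up to time $\sigma$ we have $Y_\tau\le\bar Y_\tau:=x+\sqrt2B_\tau+K\tau$. Let $\bar\sigma$ be the exit time of $\bar Y$ from $(0,r)$. Optional stopping gives
\[
\mathbb P(\bar Y_{\bar\sigma}=r)=\frac{1-\ee^{-Kx}}{1-\ee^{-Kr}}\le x\Big(K+\frac1r\Big),\qquad
\E\bar\sigma=\frac{r\,\mathbb P(\bar Y_{\bar\sigma}=r)-x}{K}\le xr .
\]
So the event $\{\bar\sigma\le r^2,\ \bar Y_{\bar\sigma}=0\}$ fails with probability at most $x(K+2/r)$. On this event $\sigma\le\bar\sigma$ and $Y_\sigma=0$. Hence
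\[
Z(x,t)\le(\theta+\Delta r^2)\,x\,(K+2/r)+\Delta xr .
\]
Divide by $x$ and let $x\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}\label{ap:rate}
We may assume $x_*=0$ and $m=1$ on $[t_0,T]$. Then $w(t)$ is the law of a reflected diffusion $X_t$. Positivity forces $w^*=0$, so $0<c(t)\to0$. Let $\Lambda>0$ be a Lipschitz constant for $c$. All times below are close to $T$.

\textbf{Step 1: $u$ is bounded below.} By \eqref{eq:u}, $-u\le w(1,t)+C$. Also $\int_{1/2}^1w\,dx\le2c\le\frac12$. At a time when $-u$ equals its running maximum $M>0$, Lemma~\ref{le:bd} at $x=1$, with a fixed small $r$, gives $M\le\frac12(M+C)+C$. Hence $u+K\ge0$ for some constant $K$.

\textbf{Step 2: $\E X_t^2\le Cc(t)^2$.} Let $J=\int(x^2/2-x^3/3)w\,dx$, so that $0\le J\le\frac12\E X_t^2\le c/2$. Then
\begin{equation}\label{eq:J}
\dot J=1-2c+\int(\alpha-u)\,x(1-x)\,w\,dx\ge\tfrac12-(u+K)c .
\end{equation}
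Fix $t$. Put $R=J(t)/c(t)\le\frac12$ and $\bar c(t')=c(t)+\Lambda(t-t')$, so that $\bar c(t')\ge c(t')$ for $t'\le t$. By \eqref{eq:J}, $u+K\ge(\frac12-\dot J)/\bar c$. Since $J\ge0$ and $1/\bar c$ increases in $t'$, integration by parts gives $\int_{t-\tau}^t\dot J/\bar c\,dt'\le R$. Therefore
\[
G(\tau):=\int_{t-\tau}^t(u+K)\,dt'\ge\frac1{2\Lambda}\log\Big(1+\frac{\Lambda\tau}{c(t)}\Big)-R .
\]
Let $\tau_0=c(t)(\ee^{4\Lambda}-1)/\Lambda$. By concavity, $G(\tau)\ge2\tau/\tau_0-R$ on $[0,\tau_0]$. Since also $G\ge0$,
\[
G(\tau)\ge(\tau/\tau_0-R)_+\quad(0\le\tau\le\tau_0),\qquad G(\tau_0)-1\ge1-R .
\]
Follow $X$ from its last visit to $0$ in $[t-\tau_0,t]$, or from $X_{t-\tau_0}\le1$ if there is no such visit. The wall at $1$ only pushes downwards. In both cases
\[
X_t\le C\tau_0+\sup_{0\le\tau\le\tau_0}\Big[\sqrt2\,(B_t-B_{t-\tau})-(\tau/\tau_0-R)_+\Big].
\]
Split at $\tau=R\tau_0$. The supremum is at most the sum of a Brownian maximum over a time $R\tau_0$ and a variable distributed as $\sup_{\tau\ge0}(\sqrt2B_\tau-\tau/\tau_0)$. The latter is exponential with mean $\tau_0$. Hence
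\[
\E X_t^4\le C\big(\tau_0^4+(R\tau_0)^2\big)\le C(c^4+J^2)\le C(\E X_t^2)^2 .
\]
H\"older's inequality, $\E X_t^2\le c^{2/3}(\E X_t^4)^{1/3}$, now gives the claim.

\textbf{Step 3: bounds at the scale $c$.} By Step 2 and the Paley-Zygmund inequality, $W(c(t)/2,t)\le\theta$ for a constant $\theta<1$. Note that $c(t')/c(t)\to1$ uniformly for $t'\in[t-c(t)^2,t]$. Suppose that $cu$ is unbounded above, and take times $t\uparrow T$ at which $cu$ equals its running maximum $M\to\infty$. Lemma~\ref{le:bd} with $r=c(t)/4$ and \eqref{eq:u} give
\[
M\le c(t)w(0,t)+o(1)\le\theta\big((1+o(1))M+12\big)+o(1),
\]
a contradiction. Thus $|u|\le C/c$. Lemma~\ref{le:lin}(i) with $\tau=c^2$ gives $\|w\|_\infty\le C/c$.

For the H\"older seminorm of exponent $\frac12$, the method of images gives
\[
[S(\tau)f]_{1/2}\le C\tau^{-1/4}\|f\|_\infty,\qquad[S(\tau)\partial_xF]_{1/2}\le C\tau^{-3/4}\|F\|_\infty .
\]
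Duhamel's formula on $[t-c^2,t]$ then gives $[w]_{1/2}\le Cc^{-3/2}$. So the probability densities $p(\xi,t)=c\,w(c\xi,t)$ on $[0,1/c]$ are uniformly bounded and uniformly H\"older continuous. They have mean $1$ and bounded second moments.

\textbf{Step 4: convergence.} Extend $p$ by zero to $(0,\infty)$ and set
\[
H=\int w(\log w-A)\,dx+\log c+1=\int_0^\infty p\log\frac{p}{\ee^{-\xi}}\,d\xi+O(c).
\]
By Lemma~\ref{le:lin}(iii) and Step 3,
\begin{equation}\label{eq:H}
\dot H=-\mathcal D+\dot c\,(1/c-u)\le-\mathcal D+C/c .
\end{equation}

Suppose that $c^2\mathcal D\to0$ along some times $t_n\uparrow T$. By the Cauchy-Schwarz inequality,
\[
\int_0^{1/c}|p_\xi+c(u-\alpha)p|\,d\xi\le c\sqrt{\mathcal D}\to0 .
\]
Along a subsequence, $cu\to q$ and $p$ converges locally uniformly to a solution of $p'+qp=0$. By the second moment bound, the limit has mass $1$ and mean $1$. So it is $\ee^{-\xi}$. Since $p\log p\le Cp$ and the tails have uniformly small mass, it follows that $\limsup H(t_n)\le0$.

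Thus, for each $\varepsilon>0$, there is $\varepsilon'>0$ such that $H\ge\varepsilon$ implies $c^2\mathcal D\ge2\varepsilon'$ for a.e.\ $t$ near $T$. By \eqref{eq:H}, we then have $\dot H\le-\varepsilon'/c^2$. Since $c\le\Lambda(T-t)$, the function $c^{-2}$ is not integrable up to $T$. So $H$ eventually falls to $\varepsilon$ and stays at or below it.

By Pinsker's inequality, $p\to\ee^{-\xi}$ in $L^1$. By the H\"older bound, the convergence is uniform on $[0,1/c]$. Finally, \eqref{eq:u} gives $cu=p(0,t)-p(1/c,t)+O(c)\to1$. \qed

\end{document}
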